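\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\kp}{k_{\mathrm p}}
\newcommand{\ki}{k_{\mathrm i}}
\newcommand{\kd}{k_{\mathrm d}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\mmax}{m_{\max}}
\newcommand{\Laug}{L_{\mathrm{aug}}}

\title{\bf A Short Proof of Contractivity for PID Saddle-Point Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centorrino, Hoteit, Balta, and Lygeros showed that PID control of the Lagrange multiplier produces a saddle-point flow of the augmented Lagrangian. They also showed that, for a smooth strongly convex cost and full-rank affine constraints, this flow contracts for all admissible gains, in an explicit norm and at an explicit rate $c$. We give a short proof of this result. It consists of completing a square in the norm and applying the three-point identity of convex analysis once, and it needs no Hessians, block matrix inequalities, or Schur complement tests. With the same hypotheses and the same norm, it gives the larger rate $3c/2$.
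\end{abstract}

\section{Introduction}
This note concerns continuous-time methods for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad h(x)=0,
\end{equation}
with cost $f\colon\R^n\to\R$ and constraint map $h\colon\R^n\to\R^m$ of class $C^1$. One may regard the multiplier in~\eqref{eq:problem} as an input that steers $h(x)$ to zero~\cite{Cerone}. Centorrino, Hoteit, Balta, and Lygeros~\cite{CHBL} generate this input with a proportional-integral-derivative (PID) controller, and call the closed loop the \emph{PID saddle-point flow} (PID-SPF). They prove two theorems about it. The first describes its structure and is a direct verification. The second states that, in the convex setting, the flow is contracting for all gains. The difficulty lies in the second, whose proof rests on a five-step analysis of a block linear matrix inequality (LMI).

\textit{Literature review:}
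Primal-dual flows originate with Arrow, Hurwicz, and Uzawa~\cite{AHU}. Qu and Li~\cite{QL} proved their exponential stability using a quadratic Lyapunov function with a primal-dual cross term. Davydov et al.~\cite{Davydov} obtained better contraction rates in a norm of this type by bounding the logarithmic norm of saddle matrices. Their Schur complement argument was extended to redundant constraints and nonsymmetric blocks in~\cite{Gokhale}, and to the PID-SPF in~\cite[Lemma~A.1]{CHBL}. The sequel~\cite{SPPID} to~\cite{CHBL} adds inequality constraints to the framework.

The closest antecedent of our argument comes from numerical analysis. Chen and Wei~\cite[Sections~2--3]{CW} shift the primal variable by a linear function of the dual variable, and control the resulting cross term with the three-point identity of Chen and Teboulle~\cite{CT}. They do so to design and analyze a different system, the transformed primal-dual flow, with a block-diagonal Lyapunov function. We borrow both the shift and this use of the identity from them.

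\textit{Contributions:}
We observe that the weight matrix of~\cite{CHBL} already performs such a shift, so the three-point identity applies to the PID-SPF with no change to the flow. After the shift, neither the norm nor the lower bound on its dissipation has a cross term, and the rate is read off by comparing two coefficients. This proves the contractivity theorem~\cite[Theorem~4.2]{CHBL} in full, with its rate multiplied by $3/2$. We also include the short verification of the structural theorem~\cite[Theorem~4.1]{CHBL}, for which we claim no new idea. No proof below depends on a result from the cited papers.

\section{Mathematical Preliminaries}
For symmetric matrices, $X\preceq Y$ ($X\prec Y$) means that $Y-X$ is positive semidefinite (definite). The Jacobian of a map $F$ is written $J_F$.

\paragraph{Norms and Logarithmic Norms}
Throughout, $\norm{\cdot}$ is the Euclidean norm, and $\norm{w}_P^2:=w^\top Pw$ for $P\succ0$. The associated logarithmic norm of a square matrix $S$ is $\mu_P(S)=\max_{w\ne0}w^\top PSw/\norm{w}_P^2$.

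\paragraph{Calculus and Function Classes}
Let $\rho,\ell>0$. A differentiable function $\varphi$ on $\R^n$ is \emph{$\rho$-strongly convex} when $\varphi-\frac\rho2\norm{\cdot}^2$ is convex, and \emph{$\ell$-smooth} when $\nabla\varphi$ is $\ell$-Lipschitz. If both hold, then $D(y,x):=\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x)$ satisfies
\begin{equation}\label{eq:bregman}
\rho\norm{y-x}^2\le 2D(y,x)\le \ell\norm{y-x}^2,
\end{equation}
and in particular $\rho\le\ell$. The left bound is the tangent inequality for $\varphi-\frac\rho2\norm{\cdot}^2$. The right bound follows by integrating $\nabla\varphi$ along the segment from $x$ to $y$.

\begin{lem}[Three-point inequality]\label{lem:three}
Let $\varphi$ be $\rho$-strongly convex and $\ell$-smooth. For $x,x',p\in\R^n$, put $u=x-x'$ and $g=\nabla\varphi(x)-\nabla\varphi(x')$. Then
\[
2g^\top(u+p)\ge\rho\norm{u+p}^2+\rho\norm{u}^2-\ell\norm{p}^2 .
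\]
\end{lem}
\begin{proof}
In $D(x+p,x')+D(x',x)-D(x+p,x)$ the values of $\varphi$ cancel, leaving $g^\top(u+p)$. Apply~\eqref{eq:bregman} to each of the three terms.
\end{proof}

\paragraph{Contraction Theory}
We use the notion of contraction that is established in~\cite{CHBL}.
\begin{definition}[Contracting dynamics]\label{def:contracting}
A Lipschitz vector field $F$ is \emph{strongly infinitesimally contracting} in $\norm{\cdot}_P$ with rate $r>0$ if $\mu_P(J_F(z))\le-r$ wherever $J_F(z)$ exists.
\end{definition}
It is enough to prove that
\begin{equation}\label{eq:osl}
(z-z')^\top P\bigl(F(z)-F(z')\bigr)\le-r\norm{z-z'}_P^2\qquad\text{for all }z,z'.
\end{equation}
Indeed, take $z'=z+sw$, divide by $s^2$, and let $s\to0$. Inequality~\eqref{eq:osl} also says that $\mathrm e^{2rt}\norm{z(t)-z'(t)}_P^2$ is nonincreasing for any two solutions of $\dot z=F(z)$, so that
\begin{equation}\label{eq:decay}
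\norm{z(t)-z'(t)}_P\le \mathrm e^{-rt}\norm{z(0)-z'(0)}_P\qquad\text{for all }t\ge0 .
\end{equation}

\section{Problem Formulation}
A pair $(x,\lambda)$ is a \emph{stationary point} of~\eqref{eq:problem} when $\nabla f(x)+J_h(x)^\top\lambda=0$ and $h(x)=0$. Fix gains $\ki>0$ and $\kp,\kd\ge0$. In~\cite{CHBL}, the plant $\dot x=-\nabla f(x)-J_h(x)^\top\lambda$ is driven by the controller
\[
\lambda=\xi+\kp h(x)+\kd J_h(x)\dot x,\qquad \dot\xi=\ki h(x).
\]
Eliminating the integrator state $\xi$ gives
\begin{equation}\label{eq:cmo}
\begin{cases}
\dot x=-\nabla f(x)-J_h(x)^\top\lambda,\\
\dot\lambda=\ki h(x)+\kp J_h(x)\dot x+\kd\frac{d}{dt}\bigl(J_h(x)\dot x\bigr).
\end{cases}
\end{equation}
Eliminating $\lambda$ instead, and writing $M(x):=I_n+\kd J_h(x)^\top J_h(x)$, gives the PID-SPF
\begin{equation}\label{eq:spf}
\begin{cases}
M(x)\dot x=-\nabla f(x)-J_h(x)^\top\bigl(\xi+\kp h(x)\bigr),\\
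\dot\xi=\ki h(x).
\end{cases}
\end{equation}
The equation for $\xi$ has no damping term, so any decay of $\xi$ must come from its coupling with $x$. This is why the norm of~\cite{CHBL} has a cross term, and it leads to the question that guides our proof.
\begin{center}
\fbox{\itshape Can one substitution remove the cross term from both the norm and its dissipation?}
\end{center}

\section{A Direct Analysis of PID Saddle-Point Flows}
We first record the structure of~\eqref{eq:spf} and then prove contractivity.

\subsection{Structure of the Flow}
\begin{thm}[Saddle-point structure; {\cite[Theorem~4.1]{CHBL}}]\label{thm:structure}
Let $f$ be $C^1$, let $h$ be $C^2$, and set $\Laug(x,\xi):=f(x)+\xi^\top h(x)+\frac{\kp}{2}\norm{h(x)}^2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The equilibria of~\eqref{eq:cmo}, the equilibria of~\eqref{eq:spf}, and the stationary points of~\eqref{eq:problem} form the same set.
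\item For $\kd=0$, the map $T(x,\lambda):=(x,\lambda-\kp h(x))$ is a global diffeomorphism, as smooth as $h$, that carries~\eqref{eq:cmo} to~\eqref{eq:spf}.
\item For every $\kd\ge0$, system~\eqref{eq:spf} is the flow
\[
\dot x=-M(x)^{-1}\nabla_x\Laug(x,\xi),\qquad\dot\xi=\ki\nabla_\xi\Laug(x,\xi).
\]
That is, $x$ descends $\Laug$ in the Riemannian metric $M(x)$, and $\xi$ ascends it in the Euclidean metric.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Set all time derivatives to zero. In either system the second equation becomes $h(x)=0$, and the first then becomes the other stationarity condition.

(ii) The inverse of $T$ is $(x,\xi)\mapsto(x,\xi+\kp h(x))$, and both maps are as smooth as $h$. Substituting $\lambda=\xi+\kp h(x)$ in~\eqref{eq:cmo} gives~\eqref{eq:spf}.

(iii) The right-hand sides of~\eqref{eq:spf} are $-\nabla_x\Laug$ and $\ki\nabla_\xi\Laug$. The matrix $M(x)\succeq I_n$ is $C^1$ in $x$, so it defines a Riemannian metric, whose gradient is $M(x)^{-1}\nabla_x$.
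\end{proof}

\subsection{Convergence Analysis in the Convex Setting}
From now on $h(x)=Ax-b$, with $A\in\R^{m\times n}$ and $b\in\R^m$, so $M=I_n+\kd A^\top A$ is constant. With $z=(x,\xi)$ and $\varphi(x):=f(x)+\frac{\kp}{2}\norm{Ax-b}^2$, the PID-SPF reads
\begin{equation}\label{eq:affine}
\dot z=F(z):=\begin{bmatrix}-M^{-1}\bigl(\nabla\varphi(x)+A^\top\xi\bigr)\\ \ki(Ax-b)\end{bmatrix}.
\end{equation}
Our hypotheses are exactly those of~\cite{CHBL}.
\begin{assumption}[Cost and constraints]\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $f$ is $\rho$-strongly convex and $L$-smooth.
\item $\amin I_m\preceq AA^\top\preceq\amax I_m$, where $0<\amin\le\amax$.
\end{enumerate}
\end{assumption}
Write $\tau:=1/\ki$, $\ell:=L+\kp\amax$, and $\mmax:=1+\kd\amax$. Since $A^\top A\preceq\amax I_n$, the function $\varphi$ is $\rho$-strongly convex and $\ell$-smooth, and $I_n\preceq M\preceq\mmax I_n$.

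\begin{thm}[Contractivity of~\eqref{eq:affine}]\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. For arbitrary gains $\ki>0$ and $\kp,\kd\ge0$, define
\[
P=\begin{bmatrix}M&\alpha A^\top\\ \alpha A&\tau I_m\end{bmatrix},\qquad
\alpha=\frac12\min\Bigl\{\frac1\ell,\frac{\tau\rho}{\amax}\Bigr\},\qquad
c=\frac{\alpha\ki\amin}{2\mmax}.
\]
Then $P\succ0$, and $F$ satisfies~\eqref{eq:osl} with $r=3c/2$. Hence~\eqref{eq:affine} is strongly infinitesimally contracting in $\norm{\cdot}_P$ with rate $3c/2$, and in particular with the rate $c$ of~\cite[Theorem~4.2]{CHBL}.
\end{thm}
\begin{proof}
The definitions of $\alpha$ and $c$ give
\begin{equation}\label{eq:chain}
4c\,\mmax\le2\alpha\ki\amax\le\rho\le\ell\le\frac1{2\alpha}.
\end{equation}
Given $z=(x,\xi)$ and $z'=(x',\xi')$, put
\[
(u,v):=z-z',\qquad g:=\nabla\varphi(x)-\nabla\varphi(x'),\qquad p:=\alpha M^{-1}A^\top v .
\]
Since $\norm{p}_M^2=\alpha^2v^\top AM^{-1}A^\top v$, the bounds on $M$ and $AA^\top$ together with~\eqref{eq:chain} give
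\begin{equation}\label{eq:p}
2\alpha c\tau\norm{v}^2=\frac{\alpha^2\amin}{\mmax}\norm{v}^2\le\norm{p}_M^2\le\alpha^2\amax\norm{v}^2\le\frac\tau4\norm{v}^2 .
\end{equation}

\noindent\textbf{Step 1: The norm.} Completing the square,
\begin{equation}\label{eq:square}
(z-z')^\top P(z-z')=\norm{u+p}_M^2+\tau\norm{v}^2-\norm{p}_M^2 .
\end{equation}
By~\eqref{eq:p} this is positive unless $(u,v)=0$. Thus $P\succ0$.

\smallskip
\noindent\textbf{Step 2: The dissipation.} We have
\[
P(z-z')=\begin{bmatrix}M(u+p)\\ \alpha Au+\tau v\end{bmatrix},\qquad
F(z)-F(z')=\begin{bmatrix}-M^{-1}(g+A^\top v)\\ \ki Au\end{bmatrix}.
\]
In the inner product of these vectors the terms $\pm v^\top Au$ cancel, and $p^\top A^\top v=\norm{p}_M^2/\alpha$. Therefore
\begin{align*}
-2(z-z')^\top& P\bigl(F(z)-F(z')\bigr)\\
&=2g^\top(u+p)-2\alpha\ki\norm{Au}^2+\tfrac2\alpha\norm{p}_M^2\\
&\ge\rho\norm{u+p}^2+(\rho-2\alpha\ki\amax)\norm{u}^2+\bigl(\tfrac2\alpha-\ell\bigr)\norm{p}_M^2
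&&\text{by Lemma~\ref{lem:three}, $M\succeq I_n$}\\
&\ge4c\norm{u+p}_M^2+\tfrac3{2\alpha}\norm{p}_M^2
&&\text{by~\eqref{eq:chain}, $M\preceq\mmax I_n$}\\
&\ge4c\norm{u+p}_M^2+3c\tau\norm{v}^2
&&\text{by~\eqref{eq:p}.}
\end{align*}
By~\eqref{eq:square}, the last line is at least $3c\norm{z-z'}_P^2$.
\end{proof}

Global exponential convergence follows. By (A1) and (A2), $f$ has a minimizer $x^\star$ on $\{Ax=b\}$. There $\nabla f(x^\star)$ is orthogonal to $\ker A$, so it equals $-A^\top\xi^\star$ for some $\xi^\star$. Thus $(x^\star,\xi^\star)$ is an equilibrium. By~\eqref{eq:decay} it is the only one, and every trajectory approaches it at rate at least $3c/2$.

\begin{remark}[Comparison with~\cite{CHBL,Gokhale}]
The proof in~\cite{CHBL} passes to the Jacobian by Rademacher's theorem and obtains $P\succ0$ from a Schur complement. It then expands $-J_F^\top P-PJ_F-2cP$, bounds one block, factors through a $2n\times2n$ matrix, takes a second Schur complement, and splits the result into two further matrix inequalities. The proof of~\cite[Theorem~8]{Gokhale} handles its LMI in the same way. In those arguments $c$ appears next to the Hessian in the off-diagonal block, so the second Schur complement is quadratic in both. Above, the cross terms of the norm and of the dissipation are absorbed into squares of the \emph{same} vector $u+p$, so no off-diagonal block is left to estimate. Keeping that square also gives the better rate. The argument uses that $g$ is a difference of gradients, and we make no claim about the nonsymmetric blocks allowed in~\cite{Gokhale}.
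\end{remark}

\section{A Scalar Example}
The following computation shows that the proof loses little in the constant. Take $n=m=1$, $f(x)=x^2/2$, $h(x)=x$, $\kp=\kd=0$, and $\ki=k\in(0,1]$, with $\rho=L=\amin=\amax=1$. Then $\alpha=1/2$, $c=k/4$, and
\[
J_F=\begin{bmatrix}-1&-1\\ k&0\end{bmatrix},\qquad
P=\begin{bmatrix}1&1/2\\ 1/2&1/k\end{bmatrix}.
\]
For $w=(-1,4)$ we find
\[
-\frac{w^\top PJ_Fw}{\norm{w}_P^2}=\frac{7-k/2}{16/k-3}=\frac{28-2k}{16-3k}\,c .
\]
Letting $k\to0$ shows that, for this norm, the factor $3/2$ in Theorem~\ref{thm:main} cannot be replaced by a universal constant above $7/4$. For $k=1$ the eigenvalues of $J_F$ have real part $-1/2=-2c$, so no choice of norm allows a universal factor above $2$.

\section{Discussion and Conclusion}
Contractivity of the PID-SPF follows from one completed square and one three-point inequality. The proof also explains the two entries in the minimum that defines $\alpha$. The entry $\tau\rho/\amax$ lets strong convexity absorb the term $2\alpha\ki\norm{Au}^2$ produced by the integrator. The entry $1/\ell$ ensures that the error $\ell\norm{p}^2$ caused by the shift uses at most a quarter of the dual dissipation $\frac2\alpha\norm{p}_M^2$.

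Since only first-order information on $f$ is used, two natural next steps are to apply the same shift (i) to discretizations of the flow and (ii) to the inequality-constrained dynamics of~\cite{SPPID}.

\end{document}
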